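# Recovering the Hidden Finishing Times from Long Plackett–Luce Rankings

Claude

*Autonomous unpublished manuscript*

A Plackett–Luce ranking is the order of finish in a race whose exponential finishing times go unrecorded. This paper shows that when the fields are large and well connected, the times can be recovered from the orders alone, up to one common factor, even if every individual has an unknown strength and races only twice. The estimate comes from the stationary distribution of a simple random walk on the results. If ratios of strengths are bounded, its error away from the last places is at most of order $(\ln n)^{3/2}/(\lambda\sqrt k)$ whenever this quantity is small. Here $n$ is the total number of entries, $k$ is the smallest field and $\lambda$ is the spectral gap of the graph of overlaps among the races. No two races need share more than one entrant. Asymptotically exact confidence intervals follow, even for additional individuals seen only once. Maximum likelihood behaves differently: for a fixed number of complete rankings with bounded strengths, we find its exact limit, in which time is read from an exponentially distorted clock. For two complete rankings, a second estimator needs no bound on the strengths and recovers ratios of times wherever the field is crowded.

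*Key words and phrases.* Incidental parameters, Markov chain, maximum likelihood estimation, MM algorithm, Plackett–Luce model, spectral ranking.

## 1. Introduction

When individuals $1,\dots,k$ with positive strengths $\gamma_1,\dots,\gamma_k$ meet in a race, the model of Luce (1959) and Plackett (1975) states that

$$P(\text{the order of finish is } i_1,\dots,i_k)=\prod_{s=1}^k\frac{\gamma_{i_s}}{\gamma_{i_s}+\cdots+\gamma_{i_k}}.\tag{1}$$

Equivalently, individual $i$ completes race $r$ in an exponential time $T_{ir}$ with rate $\gamma_i$, all times are independent, and only their order within each race is reported.

Hunter (2004) gave the standard algorithm for maximizing this likelihood and applied it to a NASCAR season of 36 races with 43 drivers each. Several drivers raced only once, including the one with the highest estimate in his table. Hunter warned that the standard errors must be read with care, and he asked for better ways to obtain them. The difficulty is typical of racing data, where each comparison involves many individuals but an individual may take part in very few comparisons.

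The asymptotic theory developed since then addresses a different situation. Consistency and normality have been established in increasing generality [Simons and Yao (1999), Hajek, Oh and Xu (2014), Han and Xu (2025) and Han, Luo and Xu (2026); see the survey of Fang, Han, Luo and Xu (2026)]. These conclusions require the number of comparisons per individual to grow. When that number is bounded, no single strength can be estimated consistently, and the strengths are incidental parameters in the sense of Neyman and Scott (1948).

A timekeeper would have no such trouble. If $i$ runs $N_i$ races in total time $V_i$, then $\gamma_iV_i$ has a gamma distribution with shape $N_i$, whoever the opponents are. We show that, with large fields, the timekeeper's data can be reconstructed from the rankings. For bounded strengths and a spectral gap bounded away from zero, it suffices that each individual race twice and that the fields be large compared with the cube of the logarithm of the size of the data set. The timekeeper's confidence intervals then become available without a stopwatch.

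The closest earlier work comes from duration analysis. Honoré (1993) showed that two spells per individual identify the baseline hazards in the presence of individual effects. Horowitz and Lee (2004) and Chen (2010) gave estimators for models of this type. Similarly, the ranks in a frailty model determine the generator of its Archimedean copula [Oakes (1989) and Genest and Rivest (1993)]. These papers treat a random sample of individuals observed in the same few spells. That corresponds to complete rankings with random strengths, and in this special case the possibility of recovery is implicit in them. Here the strengths are fixed, every race may have a different field, and the number of races may far exceed the size of any field. Two races may share just one entrant, so there need be no pair of races to which those methods could be applied.

Section 2 describes the algorithm, and Section 3 proves that it recovers the times. Section 4 derives confidence intervals. Section 5 determines the limit of the maximum likelihood estimator for complete rankings. Section 6 removes the bound on the strengths for two complete rankings, and Section 7 discusses what remains open.

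## 2. Designs and a linear algorithm

There are $R$ races with nonrandom fields $I_1,\dots,I_R$. Write $k_r=|I_r|$, $k=\min_rk_r$ and $n=\sum_rk_r$, and let $N_i$ be the number of races entered by $i$. Since (1) depends only on ratios of strengths, the following assumption amounts to a bound on those ratios.

**Assumption 1.** Every strength satisfies $1\le\gamma_i\le\kappa$.

Deleting an individual does not change the times of the others. We therefore set aside everyone who races only once, and do not count them in $k_r$ or $n$. They return in Section 4.

Put $w_i=1/(N_i-1)$, and join races $q\ne r$ by an edge of weight $W_{qr}=\sum_{i\in I_q\cap I_r}w_i$. Race $r$ then has degree $k_r$. The spectral gap of this graph is the largest $\lambda$ such that

$$\sum_{q<r}W_{qr}(x_q-x_r)^2\ge\lambda\min_\alpha\sum_rk_r(x_r-\alpha)^2\qquad\text{for all }x\in\mathbb R^R.\tag{2}$$

It is at most 2.

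**Assumption 2.** Every individual enters at least two races, and $\lambda>0$.

For $N$ complete rankings, $\lambda=N/(N-1)$. At the other extreme, take the races to be the vertices of a simple $k$-regular expander graph and the individuals to be its edges. Then everyone races twice, no two individuals meet more than once, and $\lambda$ is bounded away from zero.

Let $p(i,r)$ be the place of $i$ in race $r$, let $i(r,s)$ be the individual in place $s$, and let $\tau_r(s)=T_{i(r,s),r}$. The array $\tau$ is what we wish to estimate.

To motivate the method, suppose that the set $J$ is still running in some race. The wait for the next finisher has mean $1/\sum_J\gamma_j$, and that finisher is $i$ with probability $\gamma_i/\sum_J\gamma_j$. Suppose we have numbers $a_i,b_i$, independent of this race, with $\gamma_iEa_i=Eb_i$. Then the next finisher's value of $a$ has conditional mean

$$\frac{\sum_J\gamma_ja_j}{\sum_J\gamma_j}\approx\frac{\sum_Jb_j}{\sum_J\gamma_j}.$$

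Dividing this value by $\sum_Jb_j$ therefore estimates the wait, without estimating any strength. The other races supply such numbers. Stop each of them when half its field has finished, let $a_i$ be the time that $i$ has spent running, and let $b_i$ indicate whether $i$ has finished.

Formally, let $h_r=\lceil k_r/2\rceil$, and let $\mathcal H=\{(r,s):s\le h_r\}$ be the set of top-half finishes. For an array $f$ on $\mathcal H$, define

$$a_{ir}(f)=w_i\sum_{q\ne r}f_q\big(p(i,q)\wedge h_q\big),\qquad b_{ir}=w_i\sum_{q\ne r}1\{p(i,q)\le h_q\},$$

where the sums run over the other races entered by $i$. For $1\le s\le k_r$, put

$$B_r(s)=\sum_{u\ge s}b_{i(r,u),r},\qquad (Lf)_r(s)=\sum_{u\le s}\frac{a_{i(r,u),r}(f)}{B_r(u)},\tag{3}$$

omitting terms with a zero denominator. The linear map $L$ depends only on the rankings. The argument above suggests that $L\tau\approx\tau$, so we look for a fixed point.

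On $\mathcal H$, the map factors as $L=SA$, where

$$(Af)_{(r,s)}=a_{i(r,s),r}(f),\qquad (S\pi)_r(s)=\sum_{u\le s}\frac{\pi_{(r,u)}}{B_r(u)}.$$

In the opposite order, $AS\pi=\pi P$, where, with $i=i(r,s)$,

$$P_{(q,u),(r,s)}=\frac{w_i\,1\{q\ne r,\ i\in I_q,\ p(i,q)\ge u\}}{B_q(u)}.\tag{4}$$

If $B>0$ on $\mathcal H$, the rows of $P$ sum to one by the definition of $B$. Thus $P$ describes a random walk. From a top-half finish, choose at random someone who finished in that place or later, and then one of that individual's other races. Move there if it is a top-half finish, and otherwise choose again.

The algorithm starts from any probability vector on $\mathcal H$ and iterates

$$\pi^{(l+1)}=\tfrac12\big(\pi^{(l)}+AS\pi^{(l)}\big).\tag{5}$$

With $\hat\pi$ denoting the limit, the estimated times for all places are

$$\hat\tau=LS\hat\pi.\tag{6}$$

If $B$ vanishes somewhere on $\mathcal H$, define $\hat\tau$ arbitrarily. Each iteration takes $O(n)$ operations, since it needs only cumulative sums within races and totals for individuals.

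Stationary distributions have long been used for ranking [Dwork, Kumar, Naor and Sivakumar (2001) and Maystre and Grossglauser (2015)]. The walk (4) is related to the chain MC2 of Dwork et al., with the rankings reversed. It differs in moving among finishes instead of individuals, in using only top halves, and in never using the same race twice in succession. The last rule keeps a race from being used to time itself, and it resembles the nonbacktracking rule of Krzakala et al. (2013).

## 3. Convergence properties of the algorithm

Let $d_{rs}=k_r-s+1$ be the number of individuals who finish race $r$ in place $s$ or later, and let $z_{rs}=\ln(4k_r/d_{rs})$. In this section and the Appendix, $c$ and $C$, with or without subscripts, are positive constants depending only on $\kappa$.

**Theorem 1.** *There are constants $c,C_0$ with the following property. Suppose that Assumptions 1 and 2 hold and that $\lambda^2k\ge C_0(\ln n)^3$. Then, with probability at least $1-n^{-2}$, both of the following hold.*

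(a) *The walk (4) is well defined and has a unique stationary distribution $\hat\pi$. From every starting point, $\|\pi^{(l)}-\hat\pi\|_1\le4ne^{-c\lambda l}$.*

(b) *There is a single number $\rho>0$ such that, for every race $r$ and every place $s$ with $d_{rs}\ge C_0\ln n$,*

$$|\rho\hat\tau_r(s)-\tau_r(s)|\le C_0z_{rs}\left\{\frac{(\ln n)^{3/2}}{\lambda\sqrt k}+\sqrt{\frac{\ln n}{d_{rs}}}\right\}.\tag{7}$$

Typical times are of order one under Assumption 1. If any fixed fraction of last places is excluded, the right side of (7) is $O\{(\ln n)^{3/2}/(\lambda\sqrt k)\}$.

The power of $k$ cannot be improved, even if the strengths are known. Given all the rankings, the gaps between successive finishers are independent exponential variables. In the top half of a race of size $k$, their means are of order $1/k$. By the central limit theorem, the ratio of the median time to the first-quartile time therefore has conditional fluctuations of order $k^{-1/2}$.

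Nor would one race per individual suffice when $\kappa>1$. If the strengths in a single race are drawn independently from a distribution $\mu$, the ranking is uniformly distributed whatever $\mu$ is. Yet the limit of the same ratio depends on $\mu$, because the cumulative hazard is linear when $\mu$ is a point mass and strictly concave otherwise.

The proof of Theorem 1 has two parts. We first show that $\tau$ is nearly fixed by $L$. We then show that the walk mixes quickly, so that a nearly fixed vector is close to a fixed one. Call $(i,q,r)$ a *link* if $i$ finishes outside the top half of race $q$ and inside the top half of race $r$. The two lemmas below assume the hypotheses of Theorem 1, with $C_0$ sufficiently large, and are proved in the Appendix.

**Lemma 1.** *Let $t_0=1/(4\kappa)$. There are $c_1>0$ and $C_1\ge1$, not depending on $C_0$, such that the following hold with probability at least $1-n^{-2}$. Statements (a)–(c) apply to all $(r,s)$ with $d_{rs}\ge C_1\ln n$.*

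(a) *$\tau_r(h_r)\ge t_0$, $\ \tau_r(s)\le z_{rs}$ and $\ s/k_r\le\kappa\tau_r(s)+C_1\sqrt{(\ln n)/k}$.*

(b) *$B_r(s)\ge c_1d_{rs}$.*

(c) *$|(L\tau)_r(s)-\tau_r(s)|\le C_1z_{rs}\sqrt{(\ln n)/d_{rs}}$.*

(d) *For all $x\in\mathbb R^R$,*

$$\sum_{\text{links }(i,q,r)}w_i(x_q-x_r)^2\ge c_1\lambda\min_\alpha\sum_rk_r(x_r-\alpha)^2.$$

From now on we work on this event. Statements (a)–(c) cover all $s\le h_r+1$, and on $\mathcal H$ we have $d_{rs}\ge k_r/2$ and $z_{rs}\le\ln8<3$. Put $\varepsilon=3C_1\sqrt{(\ln n)/k}$. Then, componentwise on $\mathcal H$,

$$|L\tau-\tau|\le\varepsilon,\qquad L\mathbf 1\le C_2(\tau+\varepsilon\mathbf 1).\tag{8}$$

The second inequality holds because $(L\mathbf 1)_r(s)=\sum_{u\le s}1/B_r(u)\le Cs/k_r$.

Define $\pi^*=A\tau$ and $\omega=\pi^*+\varepsilon\mathbf 1$. Then $0\le\pi^*\le3$ and $\varepsilon\le\omega\le4$. The map $A$ preserves inequalities and $A\mathbf 1=\mathbf 1$. Applying it to (8) gives the first two inequalities below, and these imply the third:

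$$|\pi^*P-\pi^*|\le\varepsilon,\qquad \mathbf 1P\le C_2\omega,\qquad \omega P\le(1+\eta)\omega,\quad\text{where }\eta=C_2\varepsilon.\tag{9}$$

Let $Q=(I+P)/2$ be the matrix of iteration (5).

**Lemma 2.** *On the event of Lemma 1, every vector $\sigma$ on $\mathcal H$ with sum zero satisfies $\|\sigma Q^l\|_1\le2ne^{-c\lambda l}\|\sigma\|_1$ for all $l\ge0$.*

**Proof of Theorem 1.** By Lemma 1(b), $P$ is a stochastic matrix, so it has a stationary distribution. Lemma 2, applied to differences of probability vectors, gives (a).

For (b), let $\rho$ be the sum of the entries of $\pi^*$. The vector $\rho\hat\pi-\pi^*$ has sum zero and $\ell_1$-norm at most $6n$. By Lemma 2, there is an integer $l\le C(\ln n)/\lambda$ with

$$|\rho\hat\pi-\pi^*Q^l|\le\varepsilon.$$

If $C_0$ is large, then $\eta l\le1$. By (9), $\mathbf 1Q\le(\mathbf 1+C_2\omega)/2$ and $\omega Q\le(1+\eta)\omega$. Induction gives

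$$\mathbf 1Q^j\le\mathbf 1+C_2(1+\eta)^j\omega\le C\qquad\text{for }j\le l.$$

Hence

$$|\pi^*Q^l-\pi^*|\le\sum_{j<l}|\pi^*Q-\pi^*|\,Q^j\le C\varepsilon l,$$

and so $|\rho\hat\pi-\pi^*|\le C\varepsilon l$.

Now apply $S$. Since $S\mathbf 1=L\mathbf 1\le C$ and $S\pi^*=L\tau$ on $\mathcal H$, (8) yields $|\rho S\hat\pi-\tau|\le C\varepsilon l$ there. Applying $L$ gives, at every place,

$$|\rho\hat\tau-\tau|\le C\varepsilon l\,L\mathbf 1+|L\tau-\tau|.$$

When $d_{rs}\ge C_1\ln n$, Lemma 1(b) gives $(L\mathbf 1)_r(s)\le\sum_{u\le s}1/(c_1d_{ru})\le Cz_{rs}$. Together with Lemma 1(c), this proves (7). □

## 4. Confidence intervals from a few races

Set $\hat T_{ir}=\hat\tau_r(p(i,r))$. An individual who races only once is assigned the estimated time of the next finisher among those retained in Section 2, or of the last such finisher if none follows. There may be any number of these individuals. Let $\hat V_i=\sum_r\hat T_{ir}$ and $V_i=\sum_rT_{ir}$.

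**Corollary 1.** *Consider a sequence of designs and strengths satisfying Assumptions 1 and 2, with $\kappa$ fixed and $\lambda^2k/(\ln n)^3\to\infty$. Let $i\ne j$ be individuals, retained or set aside, with strengths in $[1,\kappa]$ and with fixed numbers of races $N_i,N_j\ge1$. Then $(\hat V_i/\hat V_j)/(V_i/V_j)\to1$ in probability, and*

$$\frac{\gamma_i\hat V_i/N_i}{\gamma_j\hat V_j/N_j}\ \longrightarrow\ F_{2N_i,\,2N_j}\qquad\text{in distribution.}\tag{10}$$

**Proof.** Fix $M$ and a race $r$ entered by $i$. With probability tending to one, at least $e^{-\kappa(M+1)}k_r/2$ retained entrants have times above $M+1$. The bound (7) then tends to zero uniformly over retained finishers with times at most $M+1$. If $i$ was set aside and $T_{ir}\le M$, the next retained finisher follows within time $o_P(1)$, since $k_r\to\infty$.

As $P(T_{ir}>M)\le e^{-M}$ and $M$ is arbitrary, $\rho\hat T_{ir}-T_{ir}\to0$ in probability. The same holds for $j$. Finally, $\gamma_iV_i$ and $\gamma_jV_j$ are independent gamma variables with shapes $N_i$ and $N_j$. □

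An asymptotically exact interval for $\gamma_i/\gamma_j$ is thus obtained by multiplying two quantiles of $F_{2N_i,2N_j}$ by $(\hat V_j/N_j)/(\hat V_i/N_i)$. Its endpoints agree, up to factors tending to one, with the bounds a timekeeper would obtain from the uniformly most powerful unbiased one-sided tests [Lehmann and Romano (2005), Chapters 4 and 5]. No Hessian matrix is needed.

On the logarithmic scale, the limit (10) has variance $\psi'(N_i)+\psi'(N_j)$, where $\psi'$ is the trigamma function. The reference driver in Table 2 of Hunter (2004) raced once. The formula gives a standard deviation of 1.29 for a driver with 36 races and 1.81 for a driver with one. The table reports 1.05 in the first case and between 1.46 and 1.57 in the second. Fields of 43 may be too small for the limit to be accurate, so this comparison is only suggestive.

## 5. The maximum likelihood estimator

Maximum likelihood also supplies estimates of the times. Caron and Doucet (2012) observed that Hunter's algorithm is an EM algorithm whose missing data are the gaps between finishers. For $N$ complete rankings of $m$ individuals, its fixed-point equations are

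$$\hat\gamma_i=\frac N{\sum_rX_{ir}},\qquad X_{ir}=\sum_{u\le p(i,r)}\Big(\sum_{j:\,p(j,r)\ge u}\hat\gamma_j\Big)^{-1}.\tag{11}$$

This is equation (30) of Hunter (2004) with the trivial last stage of each race included. Here $X_{ir}$ is the conditional mean of $T_{ir}$ under the fitted model. One might expect it to be nearly proportional to $T_{ir}$ for large $m$, but it is not.

Let $\mu$ be a distribution on $[1,\kappa]$. Draw $\gamma$ from $\mu$ and, given $\gamma$, let $T_1,\dots,T_N$ be independent exponential variables with rate $\gamma$.

**Theorem 2.** *Fix $N\ge2$ and $\kappa$. Suppose that $N$ complete rankings of $m$ individuals are observed, that Assumption 1 holds, and that the empirical distribution of the strengths converges to $\mu$ as $m\to\infty$.*

(a) *Up to a constant factor, there is exactly one continuous, strictly increasing function $\Lambda$ with $\Lambda(0)=0$ such that the variables $X_r=\Lambda(T_r)$ satisfy*

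$$P(X_r\le y)=N\,E\,\frac{X_r\wedge y}{X_1+\cdots+X_N}\qquad\text{for all }y>0\text{ and all }r.\tag{12}$$

(b) *The maximum likelihood estimator exists with probability tending to one. It can be scaled so that, for every $M>1$,*

$$\max_{i:\ 1/M\le T_{i1},\dots,T_{iN}\le M}\left|\hat\gamma_i-\frac N{\sum_r\Lambda(T_{ir})}\right|\to0\qquad\text{in probability.}$$

(c) *The function $\Lambda$ grows at least exponentially: $\liminf_{t\to\infty}t^{-1}\ln\Lambda(t)>0$.*

(d) *If the strengths $\gamma_1,\gamma_2$ are held fixed, then $(\hat\gamma_1/\hat\gamma_2)/(\gamma_1/\gamma_2)$ has a limiting distribution. For each $\gamma_2$, this distribution is not constant in $\gamma_1$ on any nondegenerate subinterval of $[1,\kappa]$.*

Thus, for every $\mu$ and every fixed $N$, maximum likelihood reproduces the timekeeper's estimate on the wrong clock. In contrast with (10), its error is not asymptotically pivotal.

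**Proof.** *Existence of the estimator.* By Hunter (2004, Section 5), the estimator exists and is unique up to scale unless some nonempty proper subset finishes ahead of its complement in every race. A given set of size $s$ fills the first $s$ places with probability at most

$$\prod_{j=1}^s\Big(1+\frac{m-s}{j\kappa}\Big)^{-1}\le\prod_{j=1}^s\Big(1+\frac{m-s}{j}\Big)^{-1/\kappa}=\binom ms^{-1/\kappa}.$$

Given the first race, there is one candidate set of each size. The probability of failure is therefore at most $\sum_{s=1}^{m-1}\binom ms^{-1/\kappa}$. This tends to zero because $\binom ms\ge\max\{m,2^{s\wedge(m-s)}\}$.

*A finite-sample identity.* Scale $\hat\gamma$ so that the $\lceil Nm/2\rceil$th smallest of the $X_{ir}$ equals 1. By (11), the nondecreasing function $y\mapsto\sum_i\hat\gamma_i(X_{ir}\wedge y)$ equals $s$ at $y=X_{i(r,s),r}$. It is 0 at zero and $m$ beyond the last place. Consequently,

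$$\left|\#\{i:X_{ir}\le y\}-N\sum_i\frac{X_{ir}\wedge y}{\sum_qX_{iq}}\right|\le1\qquad\text{for all }y>0.\tag{13}$$

*Passage to the limit.* Write $X_{ir}=\Lambda_r^m(T_{ir})$, with $\Lambda^m_r$ a nondecreasing step function. The empirical law of the vectors $(T_{i1},\dots,T_{iN})$ converges in probability to the law of $T=(T_1,\dots,T_N)$, which has a positive density on $(0,\infty)^N$. By passing to subsequences, we may fix an outcome for which this convergence holds and the estimators exist.

By Helly's theorem, along a further subsequence each $\Lambda_r^m$ converges to a nondecreasing $\Lambda_r:(0,\infty)\to[0,\infty]$ at all continuity points. The empirical law of $(X_{i1},\dots,X_{iN})$ then converges on $[0,\infty]^N$ to that of $X=(\Lambda_1(T_1),\dots,\Lambda_N(T_N))$.

The function $\Phi_y(x)=\sum_r(x_r\wedge y)/\sum_rx_r$ extends continuously to $[0,\infty]^N$. It equals 1 near the origin and 0 when a coordinate is infinite. Summing (13) over $r$ therefore gives $\sum_rP(X_r\le y)=NE\Phi_y(X)$ for all but countably many $y$. Letting $y\to\infty$ and $y\to0$, we obtain

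$$\sum_rP(X_r<\infty)=NP(\text{all }X_r<\infty),\qquad\sum_rP(X_r=0)=NP(\text{all }X_r=0).$$

Hence the events $\{X_r<\infty\}$ coincide almost surely. They depend on different coordinates of a vector with positive density, so their common probability is 0 or 1. The same applies to the events $\{X_r=0\}$. Our scaling gives $\sum_rP(X_r\le1)\ge N/2$ and $\sum_rP(X_r\ge1)\ge N/2$. It follows that $0<X_r<\infty$ almost surely.

We may now pass to the limit in (13) for each $r$, and we obtain (12) for $X_r=\Lambda_r(T_r)$. With $V=\sum_qX_q$, this says that $X_r$ has the nonincreasing density $NE[1\{X_r>y\}/V]$. Its law thus has no atoms, and its support is an interval beginning at zero. Therefore $\Lambda_r$ is strictly increasing and continuous, with $\Lambda_r(0+)=0$.

*Uniqueness.* We adapt the usual uniqueness argument for matrix scaling, whose connection with Luce's model is described by Qu, Galichon and Ugander (2023). Let $G$ be the distribution function of $T_1$, and let $(\Lambda_1,\dots,\Lambda_N)$ be any continuous, strictly increasing solution of (12) that vanishes at zero. Then

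$$dG(u)=NE[1\{T_r>u\}/V]\,d\Lambda_r(u).$$

The expectation is positive and finite for $u>0$, so $d\Lambda_r$ is equivalent to Lebesgue measure. Define a finite measure on triples $(T,r,u)$ by

$$d\Pi=\frac NV\,1\{u<T_r\}\,d\Lambda_r(u)\,dP(T).$$

Its $T$-marginal is $N\,dP$, and its $(r,u)$-marginal is $dG(u)$ for each $r$.

A second solution $\tilde\Lambda$ gives a measure $\tilde\Pi$ with the same marginals. Moreover $d\tilde\Pi/d\Pi=\alpha(r,u)/\beta(T)$, where $\alpha=d\tilde\Lambda_r/d\Lambda_r$ and $\beta=\tilde V/V$. Equality of the marginals implies

$$\int(\arctan\alpha-\arctan\beta)\Big(\frac\alpha\beta-1\Big)\,d\Pi=0.$$

The integrand is positive unless $\alpha=\beta$. Thus, for almost every $T$, we have $\alpha(r,u)=\beta(T)$ for all $r$ and almost all $u<T_r$. Since the coordinates of $T$ can all be arbitrarily large, $\alpha$ is constant. Solutions are therefore unique up to one common factor.

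By exchangeability, permuting the $\Lambda_r$ gives another solution. Its factor must be 1, because the product $\prod_r\Lambda_r$ is unchanged. So all the $\Lambda_r$ equal one function $\Lambda$, whose scale is fixed by $P(X_1\le1)=1/2$. Every subsequence has this same limit. Monotone functions converging to a continuous limit converge locally uniformly, so (a) and (b) follow.

*Growth.* Since $NE(X_1/V)=1$, equation (12) gives, with $\zeta=1/(2N)$,

$$P(X_1>y)=NE\frac{(X_1-y)_+}{V}\le N\zeta P(X_1>y)+NP\{X_1>(1+\zeta)y\}.$$

Hence $P\{X_1>(1+\zeta)y\}\ge P(X_1>y)/(2N)$. Iterating, we find $a,b>0$ with $P(X_1>y)\ge by^{-a}$ for $y\ge1$. For large $t$,

$$e^{-t}\ge P(T_1>t)\ge b\Lambda(t)^{-a},$$

which proves (c).

*Dependence on the strength.* Let $E_1,\dots,E_N$ be independent standard exponential variables, and put $D_g=\ln\{gN^{-1}\sum_r\Lambda(E_r/g)\}$. By (b), the logarithm of the ratio in (d) converges in distribution to $D_{\gamma_2}-D_{\gamma_1}$, with the two terms independent. For real $\xi$,

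$$Ee^{\mathrm i\xi D_g}=g^{N+\mathrm i\xi}\int\Big\{N^{-1}\sum_r\Lambda(t_r)\Big\}^{\mathrm i\xi}e^{-g\sum_rt_r}\,dt$$

is analytic in $g>0$.

Suppose that the limiting distribution were constant on an interval of values of $\gamma_1$. The characteristic function of $D_{\gamma_2}$ does not vanish in some neighborhood of zero. For $\xi$ in that neighborhood, $Ee^{\mathrm i\xi D_g}$ would be constant on the interval, and hence for all $g>0$. The family $\{D_g:g>0\}$ would then be tight. But (c) shows that $D_g\to\infty$ almost surely as $g\to0$. This proves (d). □

## 6. Unbounded strengths

For two complete rankings, Assumption 1 can be dropped. Let $U(a,b)$ count the individuals who are among the first $a$ in race 1 or the first $b$ in race 2. An individual finishes race 1 by time $u$ or race 2 by time $v$ with probability $1-e^{-\gamma_i(u+v)}$. So $U(a,b)$ is approximately the place whose time is the sum of the times at places $a$ and $b$. This is the Archimedean property of frailty models [Oakes (1989)], and it lets us measure time by bisection.

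For $a\le b$, let $\operatorname{mid}(a,b)$ be the least $e\ge a$ with $U(e,e)\ge U(a,b)$. It lies between $a$ and $b$. To compare a place $a$ with a later place $b$, begin with the bracket $[0,b]$ and label its endpoints 0 and 1. Split the bracket at the mid of its endpoints, label the new point by the average of their labels, and keep a part containing $a$. Let $x(a,b)$ be the lower label after $\lceil\log_2m\rceil$ such steps.

**Theorem 3.** *There are absolute constants $C$ and $\nu_0$ with the following property. Suppose that two complete rankings are observed, with arbitrary positive strengths. Fix $t>0$, and suppose that*

$$\nu=\sum_i\gamma_it\,e^{-4\gamma_it}\ge\nu_0.$$

*Then, with probability at least $1-1/\nu$,*

$$|\tau_r(a)-x(a,b)\tau_1(b)|\le Ct\,\frac{(\ln\nu)^{3/2}}{\sqrt\nu}$$

*for $r=1,2$ and all places $a\le b$ with $\tau_1(b)\wedge\tau_2(b)\le t$.*

The estimator does not involve $t$. The quantity $\nu$ is at least a constant times the number of individuals whose strengths lie within a factor of 2 of $1/t$.

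**Proof.** Rescale so that $t=1$, and set $\tau_r(0)=0$. Put $\delta=6\sqrt{(\ln\nu)/\nu}$, and choose $\nu_0$ so that $\delta\le1/100$. Define

$$\hat K(u,v)=\#\{i:T_{i1}\le u\text{ or }T_{i2}\le v\},\qquad K(w)=\sum_i(1-e^{-\gamma_iw}).$$

The function $K$ is increasing and concave on $\mathbb R$. Let $\theta$ be its inverse.

For $w=u+v\le3+2\delta$, put $\Delta=K(w+\delta)-K(w)$. Concavity gives $\Delta\ge\delta K'(4)=\delta\nu$ and $K(w)-K(w-\delta)\ge\Delta$. The count $\hat K(u,v)$ is a sum of independent indicators, with mean $K(w)$ and variance

$$\sum_ie^{-\gamma_iw}(1-e^{-\gamma_iw})\le\frac4\delta\sum_ie^{-\gamma_iw}(1-e^{-\gamma_i\delta})=\frac{4\Delta}\delta.$$

By Bernstein's inequality, it lies between $K(w-\delta)$ and $K(w+\delta)$ except with probability $2e^{-\delta\Delta/9}\le2\nu^{-4}$. Apply this at the pairs $(u,v)$ whose coordinates are multiples of $\delta$, of which there are at most $\nu$. By monotonicity, with probability at least $1-1/\nu$,

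$$|\theta(\hat K(u,v))-u-v|\le3\delta\qquad\text{whenever }u,v\ge0\text{ and }u+v\le3.\tag{14}$$

Assume (14), and let $b$ be as in the theorem. Then $\theta(b)\le1+3\delta$. Applying (14) at $(3,0)$ and $(0,3)$ shows that both races have at least $b$ finishers by time 3. Therefore, for all $e,e'\le b$ and $r=1,2$,

$$|\theta(e)-\tau_r(e)|\le3\delta,\qquad|\theta(U(e,e'))-\theta(e)-\theta(e')|\le9\delta.\tag{15}$$

Letting $u$ increase to $\tau_1(e)$ in (14), with $v=0$, also gives $\theta(e)-\theta(e-1)\le6\delta$ for $1\le e\le b$.

Let $f=\operatorname{mid}(e,e')$, where $e\le e'\le b$. Since $U(f,f)\ge U(e,e')$, (15) gives $2\theta(f)\ge\theta(e)+\theta(e')-18\delta$. If $f>e$, then $U(f-1,f-1)<U(e,e')$, so $2\theta(f)\le\theta(e)+\theta(e')+30\delta$. This upper bound is trivial if $f=e$. Thus $\theta(f)$ is within $15\delta$ of the average of $\theta(e)$ and $\theta(e')$.

By induction, after $j$ steps each endpoint $e$ with label $y$ satisfies $|\theta(e)-y\theta(b)|\le15\delta j$. The brackets and their intervals of labels are nested, so

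$$|\theta(a)-x(a,b)\theta(b)|\le2^{-j}\theta(b)+15\delta j.$$

Take $j=\lceil\log_2\nu\rceil$, which is allowed because $\nu\le m$, and use (15). □

For example, suppose that $\gamma_i/\gamma_j$ stays bounded away from zero and infinity, and that the number of strengths within a factor of 2 of $\gamma_i$ tends to infinity. Let $b$ be the worst of the four places obtained by $i$ and $j$, and estimate their times by the corresponding values of $x(\cdot,b)$. Theorem 3 with $t=M/\gamma_i$, for arbitrarily large $M$, shows that (10) holds with $N_i=N_j=2$. The remaining strengths are unrestricted.

## 7. Discussion

Existing theory obtains precision from many comparisons per individual. The results here show what can be obtained from many individuals per comparison. Under Assumptions 1 and 2, sufficiently large fields remove the loss from recording places instead of times, and the uncertainty left about an individual is that of his or her own few performances. Theorem 2 shows that maximizing the likelihood does not achieve this, even for complete rankings.

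Several questions remain. The constants in Theorem 1 grow rapidly with $\kappa$, and we have not tried to optimize the logarithms or the dependence on $\lambda$. Theorem 3 suggests that a local condition might replace Assumption 1 in general designs, but we have proved this only for two complete rankings. Corollary 1 concerns individuals with a fixed number of races and makes no claim of efficiency when that number grows. Finally, all the results rely on model (1), and their accuracy for fields of moderate size has not been studied numerically.

## Appendix

We use two published inequalities.

The first is Bernstein's inequality for martingales [van de Geer (1995)]. If a martingale $M$ starts at zero and has jumps bounded by $K$, then

$$P(|M_t|\ge x\text{ and }\langle M\rangle_t\le v\text{ for some }t)\le2\exp\Big\{-\frac{x^2}{2(v+Kx)}\Big\}.\tag{16}$$

We apply it to sums of predictable integrals against the martingales

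$$M_{ir}(t)=1\{T_{ir}\le t\}-\gamma_i(T_{ir}\wedge t).$$

These have no common jumps, and $\langle M_{ir}\rangle_t=\gamma_i(T_{ir}\wedge t)$.

The second is the matrix Chernoff inequality [Tropp (2012)]. Consider independent positive semidefinite matrices of dimension $d$, each of norm at most $K$. If the expectation of their sum has least eigenvalue at least $v$, then the sum has least eigenvalue at least $v/2$, except with probability $de^{-v/(8K)}$.

**Proof of Lemma 1.** We exhibit $O(n)$ exceptional events, each of probability at most $n^{-4}$ when the constants are suitably chosen. This suffices, because the hypothesis forces $n$ to be large.

(a) The expected number of finishers in race $r$ by time $t$ is at most $\kappa tk_r$. Hoeffding's inequality gives $P\{\tau_r(h_r)<t_0\}\le e^{-k_r/8}$ and

$$P\{\kappa\tau_r(s)<s/k_r-x\}\le e^{-2x^2k_r}.$$

Also, $\tau_r(s)>z_{rs}$ requires $d_{rs}$ times to exceed $z_{rs}$. This has probability at most

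$$\binom{k_r}{d_{rs}}e^{-z_{rs}d_{rs}}\le(e/4)^{d_{rs}}.$$

These bounds prove (a). In particular, the stopping times $e_q=\tau_q(h_q)$ all lie in $[t_0,3]$.

(b) Condition on race $r$, which fixes the set $J=\{i\in I_r:p(i,r)\ge s\}$ of size $d_{rs}$. When (a) holds,

$$b_{ir}\ge w_i\sum_{q\ne r}1\{T_{iq}\le t_0\}.$$

The right sides, for $i\in J$, are independent variables in $[0,1]$ with means at least $1-e^{-t_0}$. Hoeffding's inequality proves (b).

(c) Abbreviate $a_i=a_{ir}(\tau)=w_i\sum_{q\ne r}(T_{iq}\wedge e_q)$ and $b_i=b_{ir}$. With $J$ as above, define

$$Z_r(s)=\sum_{i\in J}(\gamma_ia_i-b_i)=-\sum_{i\in J}\sum_{q\ne r}w_iM_{iq}(e_q).$$

Given race $r$, this is the terminal value of a martingale with jumps at most 1. When (a) holds, its predictable variation is at most $3\kappa d_{rs}$. By (16), we may assume that

$$|Z_r(s)|\le C\sqrt{d_{rs}\ln n}\tag{17}$$

for all the pairs $(r,s)$ under consideration.

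Next condition instead on all races other than $r$. This fixes the $a_i$ and $b_i$, and by (a) we need only consider the case in which every $a_i\le3$. Let $Y(t)$, $B(t)$ and $Z(t)$ be the sums of $1$, $b_i$ and $\gamma_ia_i-b_i$, respectively, over $\{i\in I_r:T_{ir}\ge t\}$. These processes are predictable. Between the $(u-1)$st and $u$th finishes, they equal $d_{ru}$, $B_r(u)$ and $Z_r(u)$. By (3),

$$(L\tau)_r(s)-\tau_r(s)=\sum_{i\in I_r}\int_0^{\tau_r(s)}\frac{a_i}{B(t)}\,dM_{ir}(t)+\int_0^{\tau_r(s)}\frac{Z(t)}{B(t)}\,dt.$$

By (a), (b) and (17), the last integral is at most $Cz_{rs}\sqrt{(\ln n)/d_{rs}}$ in absolute value.

When (b) holds, the first term is the terminal value of the martingale with predictable integrands

$$\frac{a_i}{B(t)}\,1\{Y(t)\ge d_{rs},\ B(t)\ge c_1Y(t)\}.$$

Its jumps are at most $C/d_{rs}$. Its predictable variation is at most $C\int_0^{\tau_r(s)}dt/Y(t)$, which is at most $Cz_{rs}/d_{rs}$ under (a). By (16), outside an exceptional event this term is bounded in absolute value by

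$$C\sqrt{\frac{z_{rs}\ln n}{d_{rs}}}+C\,\frac{\ln n}{d_{rs}}.$$

Since $z_{rs}\ge1$ and $d_{rs}\ge\ln n$, statement (c) follows.

(d) For each individual $i$, consider the quadratic form

$$w_i\sum_{q\ne r}1\{T_{iq}>3,\ T_{ir}\le t_0\}(x_q-x_r)^2,$$

summed over ordered pairs of races entered by $i$. When (a) holds, every triple counted here is a link. The forms are independent across individuals.

Each unordered pair of races is counted at most once, so each form is at most

$$w_iN_i\sum_rx_r^2\le\frac2k\sum_rk_rx_r^2.$$

The expectation of the sum of the forms is at least $e^{-3\kappa}(1-e^{-t_0})$ times the left side of (2). Apply the matrix Chernoff inequality on the space $\{x:\sum_rk_rx_r=0\}$, with squared norm $\sum_rk_rx_r^2$. This proves (d), except with probability $Re^{-c\lambda k}\le n^{-4}$. □

**Proof of Lemma 2.** We follow the variance-contraction method for nonreversible chains [Fill (1991)], with the nearly stationary vector $\omega$ in place of the unknown stationary distribution. For a function $g$ on $\mathcal H$, put

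$$\mathcal E(g)=\sum_{x,y\in\mathcal H}\omega_xP_{xy}(g_x-g_y)^2.$$

We first prove that

$$\mathcal E(g)\ge c\lambda\min_\alpha\sum_x\omega_x(g_x-\alpha)^2.\tag{18}$$

Let $\mathcal H_q$ be the set of top-half finishes in race $q$. For $x=(q,u)$, put $\xi_x=\omega_x/B_q(u)$, and let $\Xi_q=\sum_{x\in\mathcal H_q}\xi_x$. Then $\Xi_q=\{L(\tau+\varepsilon\mathbf 1)\}_q(h_q)$, so (8) and Lemma 1(a) give $t_0/2\le\Xi_q\le C$. Since $B_q(u)\le k_q$, it follows that $\sum_{x\in\mathcal H_q}\omega_x\le Ck_q$.

Let $\bar g_q$ be the $\xi$-weighted mean of $g$ on $\mathcal H_q$, and put

$$\mathcal V=\sum_q\sum_{x\in\mathcal H_q}\omega_x(g_x-\bar g_q)^2.$$

A link $(i,q,r)$ ends at the state $y=(r,p(i,r))$, and $\omega_xP_{xy}=\xi_xw_i$ for every $x\in\mathcal H_q$. Distinct links involve distinct pairs $(x,y)$. Therefore

$$\mathcal E(g)\ge\sum_{\text{links}}w_i\Big\{\sum_{x\in\mathcal H_q}\xi_x(g_x-\bar g_q)^2+\Xi_q(\bar g_q-g_y)^2\Big\}.\tag{19}$$

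The links leaving race $q$ have total weight $B_q(h_q+1)\ge ck_q$. The first term of (19) thus gives $\mathcal V\le C\mathcal E(g)$.

Each link ending at $y$ contributes $w_i\tau_q(h_q)\ge w_it_0$ to $\pi^*_y$. Hence the links ending at $y$ have total weight at most $\omega_y/t_0$. Using the second term of (19), we get

$$\sum_{\text{links}}w_i(\bar g_q-\bar g_r)^2\le2\sum_{\text{links}}w_i(\bar g_q-g_y)^2+\frac{2\mathcal V}{t_0}\le C\mathcal E(g).$$

By Lemma 1(d), some $\alpha$ satisfies $\sum_rk_r(\bar g_r-\alpha)^2\le C\mathcal E(g)/\lambda$. Since $\lambda\le2$,

$$\sum_x\omega_x(g_x-\alpha)^2\le2\mathcal V+C\sum_rk_r(\bar g_r-\alpha)^2\le\frac{C\mathcal E(g)}\lambda,$$

which is (18).

Now use the inner product $\langle\sigma,\sigma'\rangle=\sum_x\sigma_x\sigma'_x/\omega_x$ and its norm $\|\cdot\|$. Let $\sigma$ have sum zero, and put $g=\sigma/\omega$. The minimum in (18) is attained at $\alpha=0$, so $\mathcal E(g)\ge c\lambda\|\sigma\|^2$. The Cauchy–Schwarz inequality and (9) give

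$$\|\sigma P\|^2\le\sum_y\frac{(\omega P)_y}{\omega_y}\sum_x\omega_xP_{xy}g_x^2\le(1+\eta)\|\sigma\|^2.$$

Expanding the square in $\mathcal E(g)$ gives

$$2\langle\sigma,\sigma P\rangle=\sum_x\omega_xg_x^2+\sum_y(\omega P)_yg_y^2-\mathcal E(g)\le(2+\eta-c\lambda)\|\sigma\|^2.$$

Together these yield

$$\|\sigma Q\|^2\le\Big(1+\frac\eta2-\frac{c\lambda}4\Big)\|\sigma\|^2.$$

For $C_0$ large, $\eta\le c\lambda/4$, so the factor is at most $1-c\lambda/8$. The vector $\sigma Q$ again has sum zero, and the inequality may be iterated. Finally, $1/n\le\omega\le4$ and $|\mathcal H|\le n$ imply $\|\sigma\|_1\le2\sqrt n\,\|\sigma\|$ and $\|\sigma\|\le\sqrt n\,\|\sigma\|_1$. This proves the lemma. □
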